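\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\adm}{\mathsf{adm}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\stb}{\mathsf{st}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\sa}{\mathsf{sa}}
\newcommand{\prof}{\mathsf{prof}}
\newcommand{\Ring}{\mathsf{Ring}}
\newcommand{\UP}{\mathit{UP}}
\newcommand{\UD}{\mathit{UD}}
\newcommand{\GF}{\mathit{GF}}
\newcommand{\BF}{\mathit{BF}}
\newcommand{\iso}[1]{\langle #1\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\title{A characterisation of serialisability for proper SCC-recursive argumentation semantics}
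\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation semantics is \emph{serialisable} if its extensions can be built by repeatedly selecting an initial set, i.\,e., a minimal non-empty admissible set, and passing to the reduct. Thimm \cite{Thimm22} proved that six classical semantics have this property. We decide it for all SCC-recursive semantics of finite frameworks that are \emph{proper}, meaning that they ignore the names of arguments and can accept a lone unattacked argument. Such a semantics is serialisable if and only if, for some $k\in\{0,1,\ldots,\infty\}$, its extensions are obtained by selecting initial sets that are unattacked or have at most $k$ elements, and stopping at a reduct that has the empty extension. If extensions must also exist and be incomparable, exactly one chain of semantics remains, running from grounded to preferred semantics. Without assuming SCC-recursiveness, we show that grounded semantics is the only proper serialisable semantics that always has a single extension and evaluates disconnected parts independently.
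\end{abstract}

\section{Introduction}
An \emph{abstract argumentation framework} \cite{Dung95} records a debate as a directed graph of arguments and attacks, and a \emph{semantics} says which sets of arguments, the \emph{extensions}, are reasonable outcomes of the debate. Many semantics are in use \cite{BCG18}. They are commonly compared through general principles \cite{BG07}, such as \emph{I-maximality} (no extension properly contains another) and \emph{SCC-recursiveness} \cite{BGG05} (extensions can be computed along the strongly connected components).

Xu and Cayrol \cite{XC16} proposed to assemble extensions from \emph{initial sets}. Thimm \cite{Thimm22} turned this idea into the principle of \emph{serialisability}, in which a selection function determines the initial sets that may be accepted next and a termination function determines when one may stop. His main results are that admissible, strongly admissible, complete, grounded, preferred, and stable semantics are serialisable, while ideal, semi-stable, and eager semantics are not. Bengel and Thimm \cite{BT22} compared the new principle with older ones. They gave a sufficient condition for a serialisable semantics to be directional, and showed that neither of serialisability and SCC-recursiveness implies the other. Further work applies serialisation to rankings \cite{BlT22} and parallel algorithms \cite{BT23}, and extends it to abstract dialectical frameworks \cite{BT25}. To our knowledge, the serialisable members of a general class of semantics have not been determined before.

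We determine them for the proper semantics with a splitting property that follows from SCC-recursiveness. This class contains all six of Thimm's positive cases. A selection function may in principle use the types of the initial sets, their overlaps, priorities between them, and even the names of arguments. We prove that within this class all of that freedom can be replaced by a single bound on the size of the selected set. The contributions are the following.
\begin{enumerate}
\item We introduce $k$-admissible sets and a chain of semantics $\pr_k$ from grounded to preferred semantics (Section~\ref{sec:bounded}).
\item We list all proper, splittable, serialisable semantics (Theorem~\ref{th:main}). We also show that a proper serialisable semantics is contained in some $\pr_k$ if it is I-maximal, always has an extension, and evaluates disconnected parts independently (Theorem~\ref{th:imax}). Both results are in Section~\ref{sec:char}.
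\item We determine the complexity of verification and acceptance for each $\pr_k$ (Section~\ref{sec:complexity}).
\end{enumerate}
Background is collected in Section~\ref{sec:aa}, and Section~\ref{sec:discussion} discusses the scope of the results. The proofs are given in the appendix.

\section{Abstract Argumentation}\label{sec:aa}
Arguments are taken from a fixed infinite universe. A \emph{framework} is a pair $F=(A,R)$ with $A=A_F$ finite and $R\subseteq A\times A$. For $S\subseteq A$, the sets $S^+$ and $S^-$ consist of the arguments attacked by $S$ and attacking $S$, respectively. We write $F|_S$ for the induced subframework, $F^S=F|_{A\setminus(S\cup S^+)}$ for the \emph{reduct} \cite{BBU20}, $F\sqcup G$ for a disjoint union, and $\iso{S}$ for the framework $(S,\emptyset)$. A set $U\subseteq A$ is \emph{upstream} if $U^-\subseteq U$. Connected frameworks are non-empty by convention, and SCC stands for strongly connected component.

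A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, it \emph{defends} $T$ if $T^-\subseteq S^+$, and it is \emph{admissible} if it is conflict-free and defends itself. A \emph{semantics} $\sigma$ assigns to every $F$ a family $\sigma(F)$ of conflict-free sets. We write $\sigma\subseteq\tau$ if $\sigma(F)\subseteq\tau(F)$ for all $F$. Admissible, strongly admissible, complete, grounded, preferred, and stable semantics are denoted by $\adm$, $\sa$, $\co$, $\gr$, $\pr$, and $\stb$; see \cite{BCG18} for these and the other standard semantics. We call $\sigma$
\begin{itemize}
\item \emph{proper} if it is invariant under renaming arguments and $\{a\}\in\sigma(\iso{\{a\}})$,
\item \emph{total} if $\sigma(F)\neq\emptyset$ for all $F$,
\item \emph{I-maximal} if every $\sigma(F)$ is an antichain under inclusion,
\item \emph{componentwise} if always $\sigma(F\sqcup G)=\{D\cup E\mid D\in\sigma(F),\,E\in\sigma(G)\}$.
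\end{itemize}
All standard semantics are proper. For $K,E\subseteq A$ put
\[
\UP_F(K,E)=K\setminus(E\setminus K)^+,\qquad
\UD_F(K,E)=\{a\in\UP_F(K,E)\mid a^-\setminus K\subseteq E^+\}.
\]
A semantics is \emph{SCC-recursive} \cite{BGG05} if $\sigma(F)=\GF(F,A_F)$, where $\GF$ arises from some base function $\BF$ as follows. If $F$ is strongly connected, then $\GF(F,C)=\BF(F,C)\subseteq 2^{A_F}$. Otherwise, $E\subseteq A_F$ belongs to $\GF(F,C)$ iff
\begin{equation}\label{eq:scc}
E\cap K\in\GF\big(F|_{\UP_F(K,E)},\,C\cap\UD_F(K,E)\big)\quad\text{for every SCC $K$ of $F$.}
\end{equation}

An \emph{initial set} \cite{XC16} is a minimal non-empty admissible set. Following \cite{Thimm22}, it is \emph{unattacked} if it has no attacker (it is then a singleton), \emph{challenged} if an initial set attacks it, and \emph{unchallenged} otherwise. The \emph{profile} $\prof(F)=(\cX,\cY,\cZ)$ lists the unattacked, unchallenged, and challenged initial sets of $F$, in this order. A \emph{serialisation sequence} \cite{BlT22} is a sequence $S_1,\ldots,S_n$, $n\geq0$, in which each $S_i$ is initial in $F^{S_1\cup\dots\cup S_{i-1}}$. We use the following known facts freely.

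\begin{proposition}[\cite{BBU20b,Thimm22}]\label{prop:known}
Let $F$ be a framework.
\begin{enumerate}
\item If $D\in\adm(F)$ and $X\subseteq A_{F^D}$, then $(F^D)^X=F^{D\cup X}$, and $D\cup X\in\adm(F)$ iff $X\in\adm(F^D)$.
\item The admissible sets are exactly the unions of serialisation sequences.
\item An initial set and all its attackers lie in one SCC.
\end{enumerate}
\end{proposition}

A \emph{selection function} $\alpha$ maps each triple $(\cX,\cY,\cZ)$ of families of sets to a subfamily of $\cX\cup\cY\cup\cZ$. We abbreviate $\alpha(\prof(F))$ by $\alpha(F)$. An \emph{$\alpha$-sequence} is a serialisation sequence with $S_i\in\alpha(F^{S_1\cup\dots\cup S_{i-1}})$ for all $i$. A \emph{termination function} $\beta$ maps a framework and a set of arguments to $0$ or $1$.

\begin{definition}[\cite{Thimm22}]
A semantics $\sigma$ is \emph{serialisable} if there are $\alpha$ and $\beta$ such that, for all $F$, the family $\sigma(F)$ consists of the unions $E$ of $\alpha$-sequences of $F$ with $\beta(F^E,E)=1$.
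\end{definition}
We place no further restriction on $\alpha$ and $\beta$. In particular, they need not be computable or invariant under renaming.

\section{Bounding initial sets}\label{sec:bounded}
From now on, $k$ ranges over $\{0,1,2,\ldots\}\cup\{\infty\}$.

\begin{definition}
The \emph{weight} of an initial set $S$ is $0$ if $S$ is unattacked and $|S|$ otherwise. Let
\[
\alpha_k(\cX,\cY,\cZ)=\cX\cup\{S\in\cY\cup\cZ\mid |S|\leq k\}
\]
select the initial sets of weight at most $k$. The unions of $\alpha_k$-sequences of $F$ are called \emph{$k$-admissible}. They form the family $\adm_k(F)$, whose maximal members form $\pr_k(F)$.
\end{definition}
By the results of \cite{Thimm22}, $\adm_0=\sa$, $\pr_0=\gr$, $\adm_\infty=\adm$, and $\pr_\infty=\pr$. The following frameworks separate all values of $k$.

\begin{example}\label{ex:ring}
For $S=\{s_1,\ldots,s_m\}$, let $\Ring(S)$ be the cycle
\[
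s_1\to x_1\to s_2\to\dots\to s_m\to x_m\to s_1,
\]
where the $x_i$ are fresh and attack themselves. Its only non-empty admissible set is $S$, which is unchallenged and has an empty reduct. Thus $S$ is $k$-admissible iff $k\geq m$.

The framework $F_0$ in Figure~\ref{fig:ex} extends $\Ring(\{b,c\})$. Here $\pr_0(F_0)=\{\emptyset\}$, $\pr_1(F_0)=\{\{a\}\}$, and $\pr_k(F_0)=\{\{a\},\{b,c\}\}$ for $k\geq2$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=0.8cm,inner sep=0pt}]
\node (a) at (0,0) {$a$};
\node (b) at (1.8,0) {$b$};
\node (x) at (3.3,0.7) {$x_1$};
\node (c) at (4.8,0) {$c$};
\node (y) at (3.3,-0.7) {$x_2$};
\path[->] (a) edge[bend left] (b) (b) edge[bend left] (a)
 (b) edge (x) (x) edge (c) (c) edge (y) (y) edge (b)
 (x) edge[loop above] (x) (y) edge[loop below] (y);
\end{tikzpicture}
\caption{The framework $F_0$ of Example~\ref{ex:ring}.}
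\label{fig:ex}
\end{figure}

The usual ways of restricting and combining admissible sets respect the bound $k$.

\begin{proposition}\label{prop:closure}
Let $D,E\in\adm_k(F)$ and $B\subseteq A_F$.
\begin{enumerate}
\item If $E\setminus B$ does not attack $B$, then $E\cap B\in\adm_k(F|_B)$.
\item If $B\subseteq A_{F^D}$, $X\in\adm_k(F|_B)$, and $X^-\setminus B\subseteq D^+$ in $F$, then $D\cup X\in\adm_k(F)$.
\item If $D\cup E$ is conflict-free, then $E\setminus D\in\adm_k(F^D)$ and $D\cup E\in\adm_k(F)$.
\end{enumerate}
\end{proposition}

As a consequence, the intermediate semantics share the main properties of the two ends of the chain.

\begin{proposition}\label{prop:prk}
A set $E\in\adm_k(F)$ belongs to $\pr_k(F)$ iff $F^E$ has no initial set of weight at most $k$. The semantics $\pr_k$ is proper, total, I-maximal, serialisable, and SCC-recursive, and $\pr_k\subseteq\co$.
\end{proposition}

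\section{Characterising Serialisable Semantics}\label{sec:char}
We need only one consequence of SCC-recursiveness. It is the special case of Baumann's splitting \cite{Baumann11} in which no undecided argument attacks across the cut.

\begin{definition}
A semantics $\sigma$ is \emph{splittable} if the following holds for all $F=(A,R)$, upstream $U\subseteq A$, and conflict-free $E\subseteq A$. Put $D=E\cap U$. If every argument of $U$ that attacks $A\setminus U$ lies in $D\cup D^+$, then
\[
E\in\sigma(F)\iff D\in\sigma(F|_U)\ \text{ and }\ E\setminus U\in\sigma\big(F|_{A\setminus(U\cup D^+)}\big).
\]
\end{definition}

\begin{proposition}\label{prop:split}
SCC-recursive semantics are splittable, and splittable semantics are componentwise.
\end{proposition}

For a class $\cC$ of weakly connected frameworks that is closed under renaming, let $\sigma_{k,\cC}(F)$ consist of all $E\in\adm_k(F)$ such that every weakly connected component of $F^E$ belongs to $\cC$. We can now state the main result.

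\begin{theorem}\label{th:main}
A semantics is proper, splittable, and serialisable if and only if it equals $\sigma_{k,\cC}$ for some $k$ and $\cC$. The semantics determines the pair $(k,\cC)$ uniquely.
\end{theorem}

\begin{example}
The six classical semantics serialised in \cite{Thimm22} have these parameters.
\begin{center}\upshape
\begin{tabular}{|l|c|c|}
\hline
$\cC$ consists of & $k=0$ & $k=\infty$\\
\hline\hline
all connected frameworks & $\sa$ & $\adm$\\
those without unattacked arguments & $\gr$ & $\co$\\
those without initial sets & & $\pr$\\
no framework & & $\stb$\\
\hline
\end{tabular}
\end{center}
\end{example}

The substance of Theorem~\ref{th:main} is the ``only if'' direction. If one extension of one framework cannot be built without an initial set of weight at least $j$, then \emph{every} initial set of weight at most $j$ may be selected in \emph{every} framework. The reason is that $\alpha$ sees only the profile, which does not tell whether two parts of a framework lie side by side or one downstream of the other. We attach a second framework downstream of the given one and disguise its profile. The selection function then enters it too early, and splittability forces the result to be an extension of the undisguised framework as well.

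\begin{corollary}\label{cor:scc}
A proper SCC-recursive semantics $\sigma$ is serialisable if and only if there is a $k$ such that, for all $F$,
\[
\sigma(F)=\{E\in\adm_k(F)\mid\emptyset\in\sigma(F^E)\}.
\]
\end{corollary}

\begin{corollary}\label{cor:chain}
The proper, total, I-maximal, SCC-recursive, serialisable semantics are exactly $\gr=\pr_0,\pr_1,\pr_2,\ldots,\pr_\infty=\pr$. Among them, only $\gr$ and $\pr$ treat all directed cycles of even length alike, in the sense that $\emptyset$ is an extension of all of them or of none.
\end{corollary}

Several I-maximal semantics, such as ideal semantics, are not SCC-recursive. The same chain constrains these, too.

\begin{theorem}\label{th:imax}
If $\sigma$ is proper, total, I-maximal, componentwise, and serialisable, then $\sigma\subseteq\pr_k$ for exactly one $k$.
\end{theorem}

\begin{corollary}\label{cor:unique}
Grounded semantics is the only proper, componentwise, serialisable semantics that assigns exactly one extension to every framework.
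\end{corollary}
The impossibility results of \cite{Thimm22} for ideal and eager semantics are special cases of this corollary. Theorem~\ref{th:imax} also applies to semantics with several extensions.

\begin{example}
Resolution-based grounded semantics \cite{BDG11} deletes one direction of each mutual attack between distinct arguments, in all possible ways, and keeps the minimal sets among the resulting grounded extensions. It is proper, total, I-maximal, and componentwise. On $\Ring(\{s\})$ its extension is $\emptyset$, which requires $k=0$. On $a\leftrightarrow b$ its extensions are $\{a\}$ and $\{b\}$, which requires $k\geq1$. So it is not serialisable.
\end{example}

The last two examples show the role of the hypotheses.

\begin{example}\label{ex:uc}
Unchallenged semantics \cite{Thimm22,BT22} selects unattacked and unchallenged initial sets for as long as possible. It is proper, total, componentwise, and serialisable. It accepts $S$ in every $\Ring(S)$, but only $\emptyset$ in $a\leftrightarrow b$. Hence it equals no $\sigma_{k,\cC}$ and is contained in no $\pr_k$. So ``splittable'' cannot be weakened to ``componentwise'' in Theorem~\ref{th:main}, and I-maximality cannot be dropped from Theorem~\ref{th:imax}.
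\end{example}

\begin{example}\label{ex:least}
Let $\sigma$ select initial sets of least weight until no initial set is left. Then $\sigma\subseteq\pr$. A maximal sequence of $F\sqcup G$ restricts to maximal sequences of $F$ and $G$, and two such sequences can be merged by always taking a next step of least weight. So $\sigma$ is componentwise and meets the hypotheses of Theorem~\ref{th:imax}. As $\sigma(F_0)=\{\{a\}\}$, the inclusion in that theorem can be strict.
\end{example}

\section{Computational Complexity}\label{sec:complexity}
Given $F$, the problem $\mathit{Ver}_\sigma$ asks whether a given set is in $\sigma(F)$. The problems $\mathit{Cred}_\sigma$ and $\mathit{Skept}_\sigma$ ask whether a given argument lies in some extension and in all extensions, respectively.

\begin{proposition}\label{prop:complexity}
For fixed $k$ with $1\leq k<\infty$, $\mathit{Ver}_{\pr_k}$ is in $\mathsf{P}$, $\mathit{Cred}_{\pr_k}$ is $\mathsf{NP}$-complete, and $\mathit{Skept}_{\pr_k}$ is $\mathsf{coNP}$-complete.
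\end{proposition}

Table~\ref{tbl:comp} adds the known results for $k=0$ and $k=\infty$ \cite{DD18}. It therefore covers every semantics with the five properties of Corollary~\ref{cor:chain}. All of these except preferred semantics can be verified in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=0$ & $1\leq k<\infty$ & $k=\infty$\\
\hline\hline
$\mathit{Ver}_{\pr_k}$ & in $\mathsf{P}$ & in $\mathsf{P}$ & $\mathsf{coNP}$-c\\
$\mathit{Cred}_{\pr_k}$ & in $\mathsf{P}$ & $\mathsf{NP}$-c & $\mathsf{NP}$-c\\
$\mathit{Skept}_{\pr_k}$ & in $\mathsf{P}$ & $\mathsf{coNP}$-c & $\Pi_2^{\mathsf{P}}$-c\\
\hline
\end{tabular}
\caption{Reasoning with $\pr_k$ for fixed $k$; ``-c'' marks completeness.}
\label{tbl:comp}
\end{table}

\section{Discussion}\label{sec:discussion}
Serialisability has been suggested as a way to design new semantics by choosing $\alpha$ and $\beta$ \cite{Thimm22}. Theorem~\ref{th:main} describes everything this method can produce if the outcome is to be proper and splittable. In particular, the distinction between challenged and unchallenged initial sets is then never needed for selection.

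The closest earlier work is that of Bengel and Thimm \cite{BT22}, who showed that unchallenged semantics is neither SCC-recursive nor I-maximal. Our results show that this is unavoidable. By the reasoning of Example~\ref{ex:uc}, both principles fail for every proper, total, componentwise, serialisable semantics that accepts $\{s\}$ in $\Ring(\{s\})$ and has only the empty extension on $a\leftrightarrow b$.

We have not classified the serialisable semantics that are not splittable. For those, Theorem~\ref{th:imax} gives a necessary condition only. Semi-stable semantics meets that condition, so the counterexample of \cite{Thimm22} is still needed to exclude it. It remains open which priority rules, like the one in Example~\ref{ex:least}, can occur, and whether a similar classification holds for abstract dialectical frameworks \cite{BT25}.

\section*{Appendix A. Proofs of technical results}

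\begin{proof}[Proof of Proposition~\ref{prop:closure}]
Call admissible sets $\emptyset=E_0\subseteq\dots\subseteq E_n=E$ a \emph{$k$-chain} for $E$ if every difference $E_i\setminus E_{i-1}$ has at most $k$ elements (for $k\geq1$), or is defended by $E_{i-1}$ (for $k=0$). The partial unions of an $\alpha_k$-sequence form a $k$-chain. Conversely, each difference in a $k$-chain is admissible in $F^{E_{i-1}}$, so it is the union of a serialisation sequence there. The sets in that sequence have at most $k$ elements if $k\geq1$, and are unattacked if $k=0$. Hence a set is $k$-admissible iff it has a $k$-chain.

1. An argument of $B$ that is attacked by $E_i$ is attacked by $E_i\cap B$. So the sets $E_i\cap B$ form a $k$-chain in $F|_B$.

2. The arguments of $X$ have the same attackers in $F|_B$ as in $F^D$. So a $k$-chain for $X$ in $F|_B$ is one in $F^D$, and we can concatenate $\alpha_k$-sequences for $D$ and $X$.

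3. Apply items 1 and 2 with $B=A_{F^D}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prk}]
An initial set of $F^E$ of weight at most $k$ can be appended to a sequence for $E$. Conversely, if $E\subsetneq E'\in\adm_k(F)$, then $E'\setminus E\in\adm_k(F^E)$ by Proposition~\ref{prop:closure}(3), so such an initial set exists. This proves the first claim, which gives serialisability and $\pr_k\subseteq\co$. Properness, totality, and I-maximality are immediate.

Let $\GF(F,C)$ be the family of maximal sets among the $k$-admissible subsets of $C$. For SCC-recursiveness it suffices to show that this function satisfies the recursion~\eqref{eq:scc}. Order the SCCs $K_1,\ldots,K_r$ so that none attacks an earlier one. Fix $E\subseteq A_F$ and put $E_{<i}=E\cap(K_1\cup\dots\cup K_{i-1})$. Call $X$ \emph{$i$-fit} if $X\in\adm_k(F|_{\UP_F(K_i,E)})$ and $X\subseteq C\cap\UD_F(K_i,E)$. This notion depends on $E$ only through $E_{<i}$.

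If $E$ is a $k$-admissible subset of $C$, then each $E\cap K_i$ is $i$-fit by Proposition~\ref{prop:closure}(1). If $E_{<i}$ is $k$-admissible and $X$ is $i$-fit, then $E_{<i}\cup X$ is $k$-admissible by Proposition~\ref{prop:closure}(2). So $E$ is a $k$-admissible subset of $C$ iff each $E\cap K_i$ is $i$-fit, and then all $E_{<i}$ are $k$-admissible.

Let $E$ be such a set. If $E'\supsetneq E$ is another one and $K_i$ is the first SCC on which they differ, then $E'\cap K_i$ is an $i$-fit proper superset of $E\cap K_i$. Conversely, let $X\supsetneq E\cap K_i$ be $i$-fit and put $D=E_{<i}\cup X$. All attackers of $D$ lie in $K_1\cup\dots\cup K_i$, where $E$ is contained in $D$. So $E$ does not attack $D$, and since $E$ is admissible, $D$ does not attack $E$. By Proposition~\ref{prop:closure}(3), $D\cup E$ is a larger $k$-admissible subset of $C$. Thus $E$ is maximal iff each $E\cap K_i$ is a maximal $i$-fit set.
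\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For the second claim, take $U=A_F$ in $F\sqcup G$. For the first, we unfold the recursion, in the spirit of the description of cf2 semantics in \cite{GW13}. Let $E$ be conflict-free. Call $B$ \emph{sheltered} in $(F,E)$ if $F|_B$ is strongly connected and $E\setminus B$ does not attack $B$. The maximal sheltered sets are the \emph{blocks}. We claim that $E\in\GF(F,C)$ iff
\begin{equation}\label{eq:blocks}
E\cap B\in\BF\big(F|_B,\,C\cap\UD_F(B,E)\big)\quad\text{for all blocks $B$ of $(F,E)$.}
\end{equation}
This is clear if $F$ is empty or strongly connected. Otherwise, every sheltered set lies in $K'=\UP_F(K,E)$ for some SCC $K$. We have $E\cap K\subseteq K'$, and a subset of $K'$ is sheltered in $(F,E)$ iff it is sheltered in $(F|_{K'},E\cap K)$. For such a subset $B$,
\[
\UD_F(B,E)=\UD_F(K,E)\cap\UD_{F|_{K'}}(B,E\cap K),
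\]
because $K\setminus K'\subseteq E^+$ and all attacks of $E$ on $K'$ come from $E\cap K$. The claim follows from~\eqref{eq:scc} by induction on $|A_F|$.

Now let $U$, $E$, $D$ be as in the definition of splittability, and let $F'=F|_{A\setminus(U\cup D^+)}$. A sheltered set lies in $U$ or in $A_{F'}$, and the blocks of $(F,E)$ are those of $(F|_U,D)$ together with those of $(F',E\setminus U)$. The set $\UD$ of a block is the same in $F$ as in the smaller framework. For $F|_U$ this holds since $U$ is upstream. For $F'$ it holds since all outside attackers of $A_{F'}$ lie in $D^+$, and $D$ does not attack $A_{F'}$. So~\eqref{eq:blocks} gives the required equivalence.
\end{proof}

We next construct frameworks with a prescribed profile. A \emph{pattern} is a triple $P=(\cX,\cY,\cZ)$ of disjoint finite families whose union is an antichain of non-empty finite sets, the \emph{members} of $P$, and in which $\cX$ consists of singletons. Patterns on disjoint sets of arguments are added coordinatewise, so $\prof(F\sqcup G)=\prof(F)+\prof(G)$. A framework $L$ \emph{hosts} $P$ if
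\begin{itemize}
\item[(H1)] all members are admissible in $L$,
\item[(H2)] the members in $\cX$ are unattacked in $L$, and
\item[(H3)] a member is in $\cZ$ iff some member attacks it in $L$.
\end{itemize}
Every framework hosts its own profile, and a disjoint union of hosts is a host of the sum. If $L$ hosts $P$ and $S\in\cX\cup\cY$, then there is no attack in either direction between $S$ and any member $I$, so $I\setminus S$ is admissible in $L^S$. If $S$ is also disjoint from the other members, then $L^S$ hosts the pattern $P-S$ obtained by deleting $S$.

The next construction resembles the defence arguments used for realising extension sets in \cite{DDLW15}. For a host $L$ of $P$, form $L[P]$ by adding a fresh self-attacking \emph{guard} $g_B$ for every $B\subseteq A_L$ that contains no member. The guard $g_B$ is attacked by all of $A_L\setminus B$ and attacks all of $A_L\setminus\bigcup\cX$. For a framework $K$ disjoint from $L[P]$ and $\emptyset\neq D\subseteq A_K$, let $K\rhd_D L[P]$ be $K\sqcup L[P]$ with additional attacks from every argument of $D$ on every guard.

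\begin{lemma}\label{lem:guard}
Let $L$ host $P$ and let $F=K\rhd_D L[P]$.
\begin{enumerate}
\item $\prof(L[P])=P$ and $\prof(F)=\prof(K)+P$.
\item For a member $S$, we have $L[P]^S=L^S$ and $F^S=K\sqcup L^S$. For $\emptyset\neq S\subseteq D$, we have $F^S=K^S\sqcup L$.
\item If $\sigma$ is splittable and $X\subseteq A_L$, then $D\cup X\in\sigma(F)$ iff $D\in\sigma(K)$ and $X\in\sigma(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A subset of $A_L$ attacks all guards iff it contains a member. This and the definition of $F$ give item~2, and members stay admissible in $L[P]$. A non-empty admissible set of $L[P]$ lies in $A_L$, and it meets $\bigcup\cX$ or is attacked by all guards. In both cases it contains a member. So the initial sets are exactly the members. Those in $\cX$ are unattacked, the others are attacked by $g_\emptyset$, and (H3) identifies the challenged ones.

In $F$, the set $A_K$ is upstream, so each initial set lies in $A_K$ or in $A_L$. The added attacks affect only guards, and there is no attack between $A_K$ and $A_L$. This proves item~1. Item~3 is splittability for $U=A_K$.
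\end{proof}

We will use two particular hosts.

\begin{lemma}\label{lem:hosts}
Let $J_0$ host $P=(\cX,\cY,\cZ)$ and let $S\in\cY$. Let $W$ be the union of all members, $O=\bigcup\cX$, and $V=W\setminus(S\cup O)$.
\begin{enumerate}
\item Let $s\in S$, and let $G$ be a framework with the initial set $\{s\}$ whose other arguments are fresh. Then $J_1(G)=G\sqcup\iso{S\setminus\{s\}}\sqcup J_0^S$ hosts $P$.
\item Let $J_2$ consist of $\Ring(S)$, the set $V$, and a fresh argument $z$. Each $v\in V$ attacks all $x_i$ of the ring and is in mutual attack with $z$. Two arguments of $V$ attack each other if one attacks the other in $J_0$. Then $J_2\sqcup\iso{O}$ hosts $P$. The initial sets of $J_2$ are $S$ and the singletons of $V\cup\{z\}$. Moreover,
\[
J_2^S=J_2|_{V\cup\{z\}},\qquad J_2^{\{z\}}=\Ring(S),\qquad \prof(J_2)=\prof(\Ring(S)\sqcup J_2^S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The arguments of $S\cup O$ are isolated in $J_0|_W$. So both constructions preserve which pairs of arguments of $W$ are in conflict. Since an admissible set attacks each of its attackers, (H3) follows once (H1) is known. Condition (H2) is clear.

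For (H1) in item~1, a member $I$ is the union of $I\cap S$, which is admissible in $G\sqcup\iso{S\setminus\{s\}}$, and $I\setminus S$, which is admissible in $J_0^S$.

In item~2, $S$ and the members in $\cX$ are admissible. As the members form an antichain, every other member meets $V$. It therefore attacks $z$ and all $x_i$, and attacks within $V$ are mutual. This gives (H1). Every singleton of $V\cup\{z\}$ is admissible, and the only non-empty admissible set of $J_2$ avoiding them is $S$. The remaining statements follow.
\end{proof}

From here to the end of the proof of Theorem~\ref{th:imax}, $\sigma$ is proper, componentwise, and serialisable with $\alpha$ and $\beta$. Then $X\in\sigma(\iso{X})$ for every finite $X$, including $X=\emptyset$. Write $S+\mathcal{E}=\{S\cup E\mid E\in\mathcal{E}\}$, and call an initial set $S$ of $F$ \emph{sound in $F$} if $S+\sigma(F^S)\subseteq\sigma(F)$. Soundness is invariant under renaming, so auxiliary arguments can always be taken fresh. If $\sigma$ is splittable and $a$ is unattacked in $F$, the choice $U=\{a\}$ gives
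\begin{equation}\label{eq:unatt}
\{a\}\cup X\in\sigma(F)\iff X\in\sigma(F^{\{a\}})\qquad\text{for } X\subseteq A_{F^{\{a\}}}.
\end{equation}

The next lemma is related to the modularisation result of \cite{BT22}. It requires a proof because $\beta$ may depend on its second argument.

\begin{lemma}\label{lem:rec}
Let $\sigma$ be splittable, or total and I-maximal. Then, for all $F$,
\begin{equation}\label{eq:rec}
\sigma(F)\setminus\{\emptyset\}=\bigcup_{S\in\alpha(F)}\big(S+\sigma(F^S)\big).
\end{equation}
In particular, selected sets are sound, and $E\in\sigma(F)$ implies $\emptyset\in\sigma(F^E)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be splittable. It suffices to show that $\beta(G,E)=1$ iff $\emptyset\in\sigma(G)$, for every $G$ and every finite $E=\{e_1,\ldots,e_n\}$ disjoint from $A_G$. For $n=0$ this holds by definition. Otherwise let $F$ consist of $G$, a path $e_1\to w_1\to\dots\to e_n\to w_n$ with fresh $w_i$, and attacks from $w_n$ on all of $A_G$. By Proposition~\ref{prop:known}(3), $F^{\{e_1,\ldots,e_{i-1}\}}$ has the same profile as $\iso{\{e_i\}}$. Since $\sigma$ is proper, $\alpha$ selects $\{e_i\}$ there. As $F^E=G$, we get $\beta(G,E)=1$ iff $E\in\sigma(F)$. By $n$ applications of~\eqref{eq:unatt}, this holds iff $\emptyset\in\sigma(G)$.

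Now let $\sigma$ be total and I-maximal. If $S\in\alpha(F)$ and $X\in\sigma(F^S)$, then $S\cup X$ is the union of an $\alpha$-sequence of $F$. It is also an extension of $\iso{S}\sqcup F^S$, where it has the same reduct as in $F$. So $\beta(F^{S\cup X},S\cup X)=1$, which proves ``$\supseteq$''. For ``$\subseteq$'', let $E\in\sigma(F)$ be the union of the $\alpha$-sequence $S_1,\ldots,S_n$ with $n\geq1$, and take $X\in\sigma(F^E)$. Repeated use of ``$\supseteq$'' gives $(E\setminus S_1)\cup X\in\sigma(F^{S_1})$ and $E\cup X\in\sigma(F)$. I-maximality yields $X=\emptyset$, as required.

The last statement of the lemma follows by induction on $|E|$.
\end{proof}

Let $j\geq1$ be finite with $\sigma\not\subseteq\adm_{j-1}$. A \emph{witness} for $j$ is a pair $(H,E)$ with $E\in\sigma(H)\setminus\adm_{j-1}(H)$ and $|E|$ least among all such pairs. An initial set $S\subseteq E$ of $H$ is \emph{critical} if $E\setminus S\in\sigma(H^S)$. In that case $E\setminus S\in\adm_{j-1}(H^S)$ by minimality, so $S$ has weight at least $j$. Thus a critical set is attacked and has at least $j$ elements.

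Given a witness, let $W$ be the union of the initial sets of $H$, and let $N$ be the set of arguments that are not isolated in $H|_W$. An initial set of $H$ is challenged iff it meets $N$. For $\prof(H)=(\cX,\cY,\cZ)$ and a critical set $S$, define
\[
(P_S,J_0)=\begin{cases}
(\prof(H),\,H) & \text{if $S$ is unchallenged,}\\
((\cX,\cY\cup\cZ,\emptyset),\,\iso{W}) & \text{if $S$ is challenged.}
\end{cases}
\]
In both cases $J_0$ hosts $P_S$, and $S$ is in the middle family of $P_S$. So Lemma~\ref{lem:hosts} applies. We write $H_1,H_2,\ldots$ for disjoint copies of $H$, and a subscript $i$ marks the copy of an object in $H_i$.

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be splittable.
\begin{enumerate}
\item Let $K$ have a non-empty extension, and let $P$ be a pattern whose members avoid $A_K$. If a member $S$ of $P$ lies in $\alpha(\prof(K)+P)$, then $S+\sigma(L^S)\subseteq\sigma(L)$ for every host $L$ of $P$.
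\item Let $S\in\alpha(F)$ be unchallenged and disjoint from all other initial sets of $F$, and let $\sigma(F^S)\neq\emptyset$. Then $S\in\sigma(\Ring(S))$.
\item If $S\in\sigma(\Ring(S))$, then all initial sets with at most $|S|$ elements are sound, in all frameworks.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take $\emptyset\neq D\in\sigma(K)$ and let $F=K\rhd_D L[P]$. By Lemma~\ref{lem:guard}, $S\in\alpha(F)$ and $F^S=K\sqcup L^S$. For $X\in\sigma(L^S)$, we obtain $S\cup D\cup X\in\sigma(F)$ from~\eqref{eq:rec}. Lemma~\ref{lem:guard}(3) gives $S\cup X\in\sigma(L)$.

2. The framework $L=F^S$ hosts $P=\prof(F)-S$. So $F'=\Ring(S)\rhd_S L[P]$ has the same profile and the same $S$-reduct as $F$. For $X\in\sigma(L)$, we obtain $S\cup X\in\sigma(F')$ from~\eqref{eq:rec}, and Lemma~\ref{lem:guard}(3) applies.

3. The disjoint union of two copies of $\Ring(S)$ has a non-empty extension, so $\alpha$ selects one of its two initial sets. We may assume that this is $S$. Let $T$ be an initial set of $G$ with $|T|\leq|S|$, and rename $G$ so that $A_G\cap S=T$. Then $L=G\sqcup\iso{S\setminus T}$ hosts $(\emptyset,\{S\},\emptyset)$, and $L^S=G^T$. Item~1, with $K$ the other ring, gives $S+\sigma(G^T)\subseteq\sigma(L)$. Hence $T+\sigma(G^T)\subseteq\sigma(G)$.
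\end{proof}

A challenged critical set needs extra care, since it must be attacked by a member in every host. We route all such attacks through one argument $p$. If $S$ is challenged and $J$ is a framework, let $J^*$ be $J$ with fresh arguments $p,y$ and the attacks
\[
y\to y,\qquad y\to p,\qquad n\leftrightarrow p,\qquad n\to y\qquad(n\in N\cap A_J).
\]
If $S$ is unchallenged, let $J^*=J$. Every attacker of $y$ also attacks $p$, so $p$ lies in no admissible set. Each $n$ defends itself against $p$. Thus $\adm(J^*)=\adm(J)$. A challenged $S$ meets $N$, so in both cases $(J^*)^S=J^S$ whenever $S\subseteq A_J$.

\begin{lemma}\label{lem:pivot}
Let $\sigma$ be splittable and $\sigma\not\subseteq\adm_{j-1}$. There are a witness $(H,E)$ for $j$ and a critical set $S$ such that $S+\sigma(J^S)\subseteq\sigma(J^*)$ for every host $J$ of $P_S$.
\end{lemma}
\begin{proof}
Start with any witness $(H,E)$.

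Suppose first that $E$ contains no challenged initial set. Apply~\eqref{eq:rec} to the extension $E_1\cup E_2$ of $H_1\sqcup H_2$. As $\sigma$ is componentwise, $\alpha$ selects a critical set $S$ of one copy, say $H_1$, and $S$ is unchallenged. Lemma~\ref{lem:transfer}(1) with $K=H_2$ proves the claim for $(H_1,E_1)$.

Otherwise, take an initial set $T\subseteq E$ that attacks an argument $r$ of an initial set $T'$. Then $r\in E^+$ and $r\notin E$. Let $M=H_3\sqcup H_4$ and $E_M=E_3\cup E_4$, let $p$ be fresh, and put
\[
Q=\big(\emptyset,\ \emptyset,\ \{T'_3\cup\{p\},\ T_3\cup T'_4\}\big).
\]
The framework $M'=M\sqcup\iso{\{p\}}$ hosts $Q$, because $T_3$ and $T'_3$ attack each other. By Lemma~\ref{lem:guard},
\[
F=(H_1\sqcup H_2)\rhd_{E_1\cup E_2}M'[Q]
\]
has the profile $\prof(H_1)+\prof(H_2)+Q$ and the extension $\hat E=E_1\cup E_2\cup E_M\cup\{p\}$. By~\eqref{eq:rec}, some $S\in\alpha(F)$ satisfies $S\subseteq\hat E$ and $\hat E\setminus S\in\sigma(F^S)$. Since $r_3,r_4\notin\hat E$, the set $S$ is not a member of $Q$. So we may assume that it is initial in $H_1$. Then $F^S=H_1^S\sqcup H_2\sqcup M'$, and therefore $S$ is critical for $(H_1,E_1)$, which we take as our witness. Lemma~\ref{lem:transfer}(1) with $K=H_2$ gives
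\begin{equation}\label{eq:pivot}
S+\sigma(L^S)\subseteq\sigma(L)\quad\text{for every host $L$ of $\prof(H_1)+Q$.}
\end{equation}

Let $J$ host $P_S$ and let $X\in\sigma(J^S)$. If $S$ is unchallenged, apply~\eqref{eq:pivot} to $L=J\sqcup M'$ and the extension $X\cup E_M\cup\{p\}$ of $L^S$. Restricting to $J$ gives $S\cup X\in\sigma(J)$.

If $S$ is challenged, form $J^*$ with the argument $p$ above, and let $L$ be $M\sqcup J^*$ with the additional attack $r_3\to y$. We check that $L$ hosts $\prof(H_1)+Q$.
\begin{itemize}
\item[(H1)] The initial sets of $H_1$ are admissible in $J^*$, hence in $L$, and so is $T_3\cup T'_4$ in $L$. The set $T'_3\cup\{p\}$ is admissible since $p$ attacks $N_1$ and $r_3$ attacks $y$.
\item[(H2)] The unattacked arguments of $H_1$ are unattacked in $J$ and lie outside $N_1$.
\item[(H3)] The two members of $Q$ attack each other. The set $W_1$ is conflict-free in $J$. So an initial set of $H_1$ is attacked by a member iff it is attacked by $p$, that is, iff it meets $N_1$.
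\end{itemize}
As $L^S=M\sqcup J^S$, \eqref{eq:pivot} yields $S\cup X\cup E_M\in\sigma(L)$. The set $A_M$ is upstream in $L$, and its only argument that attacks outside it is $r_3\in E_M^+\setminus E_M$. Splitting along $A_M$ gives $S\cup X\in\sigma(J^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
``$\Rightarrow$'': Let $k$ be least with $\sigma\subseteq\adm_k$; it exists since $\sigma\subseteq\adm_\infty$. We show that all initial sets of weight at most $k$ are sound. For weight $0$ this is~\eqref{eq:unatt}. So let $j$ be finite with $1\leq j\leq k$, and take $(H,E)$ and $S$ from Lemma~\ref{lem:pivot}.

\emph{Step 1: all singleton initial sets are sound.} By Lemma~\ref{lem:transfer}(3), it suffices to find one argument $s$ with $\{s\}\in\sigma(\Ring(\{s\}))$.

If $S$ is unchallenged, pick $s\in S$ and use the host $J=J_1(\Ring(\{s\}))$. The reduct $J^S=H^S$ has the extension $E\setminus S$. So $E\in\sigma(J)$, and restricting to the component $\Ring(\{s\})$ gives the claim.

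If $S$ is challenged, use the host $\iso{W}$. We obtain $W\in\sigma(\iso{W}^*)$. As $\iso{W}^*=\iso{W\setminus N}\sqcup\iso{N}^*$, it follows that $N\in\sigma(\iso{N}^*)$. The initial sets of $\iso{N}^*$ are the singletons of $N\neq\emptyset$, and all are unchallenged. By~\eqref{eq:rec}, one of them is selected and its reduct has an extension. Lemma~\ref{lem:transfer}(2) gives the claim.

\emph{Step 2: $S\in\sigma(\Ring(S))$.} In $J_2^S$, the set $\{z\}$ is initial and has an empty reduct. So $\{z\}\in\sigma(J_2^S)$ by Step~1. Apply Lemma~\ref{lem:pivot} to the host $J_2\sqcup\iso{O}$. Since $O\cap N=\emptyset$, we may discard $\iso{O}$ and obtain $S\cup\{z\}\in\sigma(J_2^*)$. The only initial sets inside this extension are $S$ and $\{z\}$, so~\eqref{eq:rec} leaves two cases.

In the first case, $S\in\alpha(J_2^*)$. In $J_2^*$, the set $S$ is unchallenged and disjoint from the other initial sets, and its reduct has an extension. So Lemma~\ref{lem:transfer}(2) applies. In the second case, $S$ is an extension of $(J_2^*)^{\{z\}}=\Ring(S)^*$. The only initial set of that framework is $S$, and it is unchallenged. By~\eqref{eq:rec}, Lemma~\ref{lem:transfer}(2) applies again.

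Since $|S|\geq j$, Lemma~\ref{lem:transfer}(3) now shows that all initial sets of weight $j$ are sound.

\emph{Step 3: conclusion.} If $X\in\sigma(F)$, then $X\in\adm_k(F)$, and $\emptyset\in\sigma(F^X)$ by Lemma~\ref{lem:rec}. Conversely, these two conditions imply $X\in\sigma(F)$, by applying soundness backwards along an $\alpha_k$-sequence for $X$. Let $\cC$ be the class of weakly connected $G$ with $\emptyset\in\sigma(G)$. As $\sigma$ is componentwise, $\sigma=\sigma_{k,\cC}$.

``$\Leftarrow$'': The semantics $\sigma_{k,\cC}$ is proper, and it is serialisable with $\alpha_k$. Let $U$, $E$, $D$ be as in the definition of splittability, and let $F'=F|_{A\setminus(U\cup D^+)}$. The $k$-chains of $D$ in $F|_U$ and in $F$ are the same. So Proposition~\ref{prop:closure}(1,2) shows that $E\in\adm_k(F)$ iff $D\in\adm_k(F|_U)$ and $E\setminus U\in\adm_k(F')$. All arguments of $U$ that attack outside $U$ are deleted in $F^E$. Hence $F^E=(F|_U)^D\sqcup(F')^{E\setminus U}$, and splittability follows.

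For uniqueness, a weakly connected $G$ is in $\cC$ iff $\emptyset\in\sigma_{k,\cC}(G)$, and $|S|\leq k$ iff $S\in\sigma_{k,\cC}(\Ring(S))$.
\end{proof}

\begin{lemma}\label{lem:skip}
Let $\sigma$ be total and I-maximal, and let $\sigma\not\subseteq\adm_{j-1}$. There are a witness $(H,E)$ for $j$ and a critical set $S$ such that no host $J$ of $P_S$ admits $X\in\sigma(J)$ and $X'\in\sigma(J^S)$ with $X\subsetneq S\cup X'$.
\end{lemma}
\begin{proof}
We first record a \emph{symmetry rule}. Suppose that $\alpha$ selects $T$ on a profile $P$ and that a permutation $\pi$ of the universe preserves $P$. Then $\pi(T)$ is sound in every $F$ with profile $P$, because $T$ is selected, and so is sound, in $\pi^{-1}(F)$.

Take three copies of any witness, and let $P=\prof(H_1\sqcup H_2\sqcup H_3)$. Applying~\eqref{eq:rec} to $E_1\cup E_2\cup E_3$ shows that $\alpha(P)$ contains a critical set of one copy, say $S_1$. By the symmetry rule, $S_1$ and its copy $S_2$ are both sound in $L[P]$ for every host $L$ of $P$. By Lemma~\ref{lem:guard}(2) and I-maximality,
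\begin{equation}\label{eq:anti}
\big(S_1+\sigma(L^{S_1})\big)\cup\big(S_2+\sigma(L^{S_2})\big)\quad\text{is an antichain.}
\end{equation}
We prove the lemma for $(H_2,E_2)$ and $S=S_2$. Suppose that $J$, $X$, $X'$ violate it.

If $S$ is unchallenged, then $L=H_1\sqcup J\sqcup H_3$ hosts $P$. The sets $E_1\cup X\cup E_3$ and $E_1\cup S\cup X'\cup E_3$ lie in the first and second family of~\eqref{eq:anti}, respectively. This is a contradiction.

If $S$ is challenged, choose $q\in N_3$. Let $L$ be $\iso{W_1}\sqcup J\sqcup H_3$ with mutual attacks between $q$ and every argument of $N_1\cup N_2$. The new attacks are mutual and join different parts, so (H1) holds. They avoid all unattacked arguments of the $H_i$, so (H2) holds. A member from $H_1$ or $H_2$ is attacked by a member iff it meets $N_1\cup N_2$, and the members containing $q$ are already challenged in $H_3$. This gives (H3), so $L$ hosts $P$. Let $H'$ be $H_3$ without $q$. Both $S_1$ and $S_2$ attack $q$, whence
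\[
L^{S_1}=\iso{W_1\setminus S_1}\sqcup J\sqcup H',\qquad L^{S_2}=\iso{W_1}\sqcup J^S\sqcup H'.
\]
For any $Y\in\sigma(H')$, the sets $W_1\cup X\cup Y$ and $W_1\cup S\cup X'\cup Y$ contradict~\eqref{eq:anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:imax}]
Call $G$ \emph{final} if $\emptyset\in\sigma(G)$. By~\eqref{eq:rec}, totality, and I-maximality, this is equivalent to $\alpha(G)=\emptyset$. So it depends only on the profile of $G$. Let $k$ be least with $\sigma\subseteq\adm_k$. By Lemma~\ref{lem:rec} and Proposition~\ref{prop:prk}, it suffices to show that no final framework has an initial set of weight at most $k$.

If $a$ is unattacked in $G$, then $G^{\{a\}}$ hosts $P=\prof(G)-\{a\}$. So $G$ has the same profile as $\iso{\{a\}}\sqcup G^{\{a\}}[P]$. The latter has an extension containing $a$, so $G$ is not final.

Now let $j$ be finite with $1\leq j\leq k$, and take $(H,E)$ and $S$ from Lemma~\ref{lem:skip}.

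\emph{Step 1: a framework $G$ with a singleton initial set is not final.} Rename $G$ so that this set is $\{s\}\subseteq S$ and all other arguments are fresh, and let $J=J_1(G)$. Choose $Y\in\sigma(J_0^S)$ and $Y'\in\sigma(G^{\{s\}})$. If $G$ were final, then $X=(S\setminus\{s\})\cup Y$ and $X'=Y\cup Y'$ would contradict Lemma~\ref{lem:skip}.

\emph{Step 2: $\Ring(S)$ is not final.} We first show $\{z\}\in\sigma(J_2^S)$. This is clear if $V=\emptyset$. Otherwise the initial sets of $J_2^S$ are all its singletons, and all are challenged. By Step~1, one of them is selected. By the symmetry rule $\{z\}$ is sound, and its reduct is empty.

Suppose that $\Ring(S)$ is final. Then $\{z\}$ is an extension of $\Ring(S)\sqcup J_2^S$, so it is selected there by~\eqref{eq:rec}. By Lemma~\ref{lem:hosts}(2), it is selected in $J_2$, with reduct $\Ring(S)$. Hence $\{z\}\in\sigma(J_2)$. Now $X=X'=O\cup\{z\}$ contradicts Lemma~\ref{lem:skip} for the host $J_2\sqcup\iso{O}$.

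\emph{Step 3: a framework $G$ with an initial set $T$ of weight $j$ is not final.} Let $S'$ be a disjoint copy of $S$ and let $P=(\emptyset,\{S,S'\},\emptyset)$, the profile of two disjoint rings. By Step~2, $\alpha(P)\neq\emptyset$. By the symmetry rule, $S$ and $S'$ are sound in all frameworks with profile $P$. Since $|T|\leq|S|$, we can rename $G$ so that $A_G\cap(S\cup S')=T\subseteq S'$. Then $L=G\sqcup\iso{(S\cup S')\setminus T}$ hosts $P$, and
\[
L[P]^S=G\sqcup\iso{S'\setminus T},\qquad L[P]^{S'}=G^T\sqcup\iso{S}.
\]
Soundness of $S'$ gives an extension of $L[P]$ containing $S\cup S'$. If $G$ were final, soundness of $S$ would give the strictly smaller extension $(S\cup S')\setminus T$, contradicting I-maximality.

Thus $\sigma\subseteq\pr_k$. If $k'\neq k$, then $\pr_k$ and $\pr_{k'}$ have no common extension on a suitable ring. As $\sigma$ is total, $k$ is unique.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:scc}--\ref{cor:unique}]
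In Corollary~\ref{cor:scc}, necessity follows from Proposition~\ref{prop:split} and Theorem~\ref{th:main}. For sufficiency, use $\alpha_k$ and let $\beta(G,E)=1$ iff $\emptyset\in\sigma(G)$.

For Corollary~\ref{cor:chain}, each $\pr_k$ has the five properties by Proposition~\ref{prop:prk}. Conversely, let $\sigma$ have them and take $k$ from Corollary~\ref{cor:scc}. If $G$ has no initial set of weight at most $k$, totality gives $\emptyset\in\sigma(G)$. If it has one, say $T$, then $\emptyset\neq T+\sigma(G^T)\subseteq\sigma(G)$, and I-maximality gives $\emptyset\notin\sigma(G)$. So $\sigma=\pr_k$ by Proposition~\ref{prop:prk}. The two initial sets of a directed cycle of length $2m$ have weight $m$, so $\emptyset$ is a $\pr_k$-extension of it iff $m>k$.

For Corollary~\ref{cor:unique}, grounded semantics has the stated properties. Any semantics $\sigma$ that has them is total and I-maximal, so $\sigma\subseteq\pr_k$ for some $k$. If $k\geq1$, then on $a\leftrightarrow b$ it has one of the extensions $\{a\}$ and $\{b\}$, and by invariance under renaming it has both. Hence $k=0$ and $\sigma=\gr$.
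\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complexity}]
For fixed $k$, the initial sets with at most $k$ elements can be listed in polynomial time. To verify $E$, start with $D=\emptyset$ and, for as long as possible, add to $D$ such an initial set of $F^D$ that lies in $E$. By Proposition~\ref{prop:closure}(3), this reaches $D=E$ iff $E\in\adm_k(F)$. Maximality is then tested by Proposition~\ref{prop:prk}. Guessing an extension gives the other two upper bounds.

For hardness we use the standard reduction from satisfiability \cite{DD18}. Given a CNF formula, complementary literals attack each other, each literal attacks the clauses containing it, all clauses attack an argument $t$, and $t$ attacks an argument $f$. By Proposition~\ref{prop:prk}, every $\pr_k$-extension contains exactly one literal per variable. Every truth assignment is $1$-admissible, so it lies in some $\pr_k$-extension. These extensions are complete. So they contain $t$ but not $f$ if their assignment satisfies the formula, and $f$ but not $t$ otherwise. Thus $t$ is credulously accepted iff the formula is satisfiable, and $f$ is skeptically accepted iff it is not.
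\end{proof}

\begin{thebibliography}{99}
\bibitem{BCG18} P.~Baroni, M.~Caminada, and M.~Giacomin. Abstract argumentation frameworks and their semantics. In \emph{Handbook of Formal Argumentation}, pages 159--236. College Publications, 2018.
\bibitem{BDG11} P.~Baroni, P.~E. Dunne, and M.~Giacomin. On the resolution-based family of abstract argumentation semantics and its grounded instance. \emph{Artificial Intelligence}, 175:791--813, 2011.
\bibitem{BG07} P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence}, 171:675--700, 2007.
\bibitem{BGG05} P.~Baroni, M.~Giacomin, and G.~Guida. SCC-recursiveness: a general schema for argumentation semantics. \emph{Artificial Intelligence}, 168:162--210, 2005.
\bibitem{Baumann11} R.~Baumann. Splitting an argumentation framework. In \emph{Proc.\ LPNMR}, pages 40--53, 2011.
\bibitem{BBU20b} R.~Baumann, G.~Brewka, and M.~Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts: reduct, modularization, and strong equivalence in abstract argumentation. In \emph{Proc.\ KR}, pages 79--88, 2020.
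\bibitem{BBU20} R.~Baumann, G.~Brewka, and M.~Ulbricht. Revisiting the foundations of abstract argumentation: semantics based on weak admissibility and weak defense. In \emph{Proc.\ AAAI}, pages 2742--2749, 2020.
\bibitem{BT22} L.~Bengel and M.~Thimm. Serialisable semantics for abstract argumentation. In \emph{Proc.\ COMMA}, pages 80--91, 2022.
\bibitem{BT23} L.~Bengel and M.~Thimm. Towards parallelising extension construction for serialisable semantics in abstract argumentation. In \emph{Proc.\ KR}, pages 732--736, 2023.
\bibitem{BT25} L.~Bengel and M.~Thimm. Initial models and serialisability in abstract dialectical frameworks. In \emph{Proc.\ IJCAI}, pages 4365--4373, 2025.
\bibitem{BlT22} L.~Bl\"umel and M.~Thimm. A ranking semantics for abstract argumentation based on serialisability. In \emph{Proc.\ COMMA}, 2022.
\bibitem{Dung95} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77:321--357, 1995.
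\bibitem{DDLW15} P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran. Characteristics of multiple viewpoints in abstract argumentation. \emph{Artificial Intelligence}, 228:153--178, 2015.
\bibitem{DD18} W.~Dvo\v{r}\'ak and P.~E. Dunne. Computational problems in formal argumentation and their complexity. In \emph{Handbook of Formal Argumentation}. College Publications, 2018.
\bibitem{GW13} S.~A. Gaggl and S.~Woltran. The cf2 argumentation semantics revisited. \emph{Journal of Logic and Computation}, 23:925--949, 2013.
\bibitem{Thimm22} M.~Thimm. Revisiting initial sets in abstract argumentation. \emph{Argument \& Computation}, 2022. arXiv:2204.09985.
\bibitem{XC16} Y.~Xu and C.~Cayrol. Initial sets in abstract argumentation frameworks. In \emph{Proc.\ CLAR}, pages 72--85, 2016.
\end{thebibliography}

\end{document}
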